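# A Short Proof of the Semidefinite Characterization of Sum-of-Squares Cones in Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp and Alizadeh characterized the sum-of-squares cone of a bilinear product between finite dimensional real spaces as an explicit linear image of the positive semidefinite cone. We give a one-paragraph proof that quotes no matrix factorization and no theorem of convex analysis. Given a positive semidefinite matrix $Y$, we take a largest $Y$-orthonormal family $x_1,\dots,x_r$; the vectors $Yx_i$ are then the elements to be squared. The device is the classical one behind Parseval's identity, and it applies as it stands when $Y$ is singular. The proof also covers algebras whose cone is not closed, which the duality argument in the 2011 report of Papp and Alizadeh does not reach.

## 1 Introduction

Let $A$ and $B$ be finite dimensional real linear spaces, and let $\diamond\colon A\times A\to B$ be bilinear. The *sum-of-squares (SOS) cone* of the *algebra* $(A,B,\diamond)$ is

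$$\Sigma_\diamond=\{a_1\diamond a_1+\cdots+a_N\diamond a_N \mid N\ge 1,\ a_i\in A\}.$$

The main theorem of Papp and Alizadeh [9, Theorem 3] says that $\Sigma_\diamond$ is the image of the positive semidefinite matrices under a linear map $\Lambda_\diamond^*$, defined below. Membership in $\Sigma_\diamond$ is therefore a semidefinite feasibility problem.

We prove this theorem from the definitions, with no further assumption on $\diamond$. The proof consists of one adjoint identity, one maximal choice, and one line of computation. It has fewer ingredients than the other proofs known to us, once the results they quote are counted. Section 4 makes this comparison.

We now recall the earlier work. Nesterov [8] treated products of real-valued functions. The extension to algebras appears in the reports [11, 9] and the journal article [10]; see [6] for its use in interior point methods. The argument in [9] passes through the dual cone and requires $\Sigma_\diamond$ to be closed. Our remarks on that argument concern the report only, as we have not examined the proof in [10].

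The shortest established route is the Gram matrix method of Choi, Lam and Reznick [1]; see also Powers and Wörmann [13], and [2, Proposition 1.2] for a concise account. It is usually stated for polynomials, but it carries over to any bilinear product, and it is the closest predecessor of our proof. Its essential step is to quote the fact that a positive semidefinite matrix is a sum of matrices $aa^\top$. That fact contains all the difficulty of the theorem (Example 1), so a self-contained proof has to establish it.

We keep the framework of the Gram matrix method and prove this step by a maximal orthonormal family. That idea is not ours: it is the standard way of deriving Parseval's identity in an inner product space, as in Halmos [4]. Our contribution is to apply it directly to a possibly singular form, without first removing the kernel or constructing a basis.

## 2 Algebraic preliminaries

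Fix inner products on $A$ and $B$. By means of an orthonormal basis we identify $A$ with $\mathbb{R}^m$, and symmetric bilinear forms on $A$ with the space $\mathbb{S}_m$ of symmetric $m\times m$ matrices. This space carries the inner product $\langle S,T\rangle=\operatorname{tr}(ST)$, so that $\langle S,aa^\top\rangle=a^\top Sa$.

We write $Y\succcurlyeq0$ when $Y\in\mathbb{S}_m$ and $v^\top Yv\ge0$ for all $v$. A symmetric matrix is determined by its quadratic form, because

$$4\,a^\top Sb=(a+b)^\top S(a+b)-(a-b)^\top S(a-b).$$

Define the linear map $\Lambda_\diamond\colon B\to\mathbb{S}_m$ by

$$a^\top\Lambda_\diamond(w)\,b=\tfrac12\langle w,\ a\diamond b+b\diamond a\rangle_B,$$

and let $\Lambda_\diamond^*\colon\mathbb{S}_m\to B$ be its adjoint. These are the operators of [9], where a noncommutative product is likewise symmetrized. We do not need the other standing assumptions of [9], namely that products span $B$ and that the left multiplication operator is injective.

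## 3 Semidefinite Characterization of Sums of Squares

The algebra enters only through the following identity, which underlies the Gram matrix method.

**Lemma 1.** *For every $a\in A$ we have $\Lambda_\diamond^*(aa^\top)=a\diamond a$.*

*Proof.* For all $w\in B$,

$$\langle w,\Lambda_\diamond^*(aa^\top)\rangle_B=\langle\Lambda_\diamond(w),aa^\top\rangle=a^\top\Lambda_\diamond(w)\,a=\langle w,a\diamond a\rangle_B.\qquad\square$$

The last equality also shows that the dual cone of $\Sigma_\diamond$ is $\{w\mid\Lambda_\diamond(w)\succcurlyeq0\}$, which is [9, Theorem 2]. We will not use this. We turn to the main theorem.

**Theorem 2** (Papp and Alizadeh). *Let $A$ and $B$ be finite dimensional real spaces and let $\diamond\colon A\times A\to B$ be bilinear. Then*

$$\Sigma_\diamond=\{\Lambda_\diamond^*(Y)\mid Y\succcurlyeq0\}.$$

*Proof.* By Lemma 1, $\sum_i a_i\diamond a_i=\Lambda_\diamond^*\big(\sum_i a_ia_i^\top\big)$, and $\sum_i a_ia_i^\top\succcurlyeq0$.

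Conversely, let $Y\succcurlyeq0$. Choose a matrix $X=(x_1,\dots,x_r)$ satisfying $X^\top YX=I$ with as many columns as possible. (We allow $r=0$, and $r\le m$ because $X$ has a left inverse.) For any $v\in A$, the vector $z=v-XX^\top Yv$ satisfies $X^\top Yz=0$. If $z^\top Yz$ were positive, we could append the column $z/\sqrt{z^\top Yz}$ to $X$. Since $Y\succcurlyeq0$, it follows that

$$0=z^\top Yz=v^\top Yz=v^\top\big(Y-YXX^\top Y\big)v,$$

where the middle equality uses $X^\top Yz=0$. The matrix in parentheses is symmetric and $v$ is arbitrary, so $Y=YXX^\top Y=\sum_i(Yx_i)(Yx_i)^\top$. Lemma 1 now gives

$$\Lambda_\diamond^*(Y)=\sum_{i=1}^r(Yx_i)\diamond(Yx_i)\in\Sigma_\diamond.\qquad\square$$

When $r=0$ the last sum is $0=0\diamond0$. The proof of the main theorem is complete, and nothing below is needed for it.

The argument also counts the squares, as is known for polynomials [2, Section 1]. Here we regard $0$ as a sum of no squares.

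**Corollary 3.** *In the setting of Theorem 2, the least number of squares that sum to $u\in\Sigma_\diamond$ equals the least rank of a matrix $Y\succcurlyeq0$ with $\Lambda_\diamond^*(Y)=u$. In particular, it is at most $\dim A$.*

*Proof.* A sum of $N$ squares gives such a $Y$ of rank at most $N$. Conversely, such a $Y$ gives $r$ squares, and $X^\top YX=I$ forces $r\le\operatorname{rank}Y$. $\square$

The first of the next two examples explains why we did not quote a factorization of $Y$. The second explains why we avoided duality.

**Example 1.** Take $A=\mathbb{R}^m$, $B=\mathbb{S}_m$ and $a\diamond b=\frac12(ab^\top+ba^\top)$. Then $\Lambda_\diamond$ is the identity, and Theorem 2 says exactly that the positive semidefinite matrices are the sums of matrices $aa^\top$. Thus every proof of Theorem 2 proves this factorization. $\square$

**Example 2.** Take $A=B=\mathbb{R}[\varepsilon]/(\varepsilon^2)$ with its usual product. This algebra is commutative and has a unit, so it meets all the standing assumptions of [9]. Since $(s+t\varepsilon)^2=s^2+2st\varepsilon$,

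$$\Sigma_\diamond=\{p+q\varepsilon\mid p>0\}\cup\{0\},$$

which is not closed. This is a standard nonclosed image of the semidefinite cone; see Jiang and Sturmfels [5, Example 1], and Pataki [12] for the general theory.

Consequently the closedness assertion in [9, Lemma 1] is false as stated. Its proof uses a compact generating set that contains the origin, and such a set need not generate a closed cone. Without closedness, the duality argument of [9] places $\Lambda_\diamond^*(Y)$ only in the closure of $\Sigma_\diamond$. Theorem 2 is nevertheless true for this algebra. $\square$

Closedness does hold for the algebras of chief interest in [9]. Call $\diamond$ *formally real* if $\sum_i a_i\diamond a_i=0$ forces every $a_i$ to vanish. The usual compactness argument then applies.

**Corollary 4.** *In the setting of Theorem 2, if $\diamond$ is formally real, then $\Sigma_\diamond$ is closed.*

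*Proof.* A nonzero $Y\succcurlyeq0$ equals $\sum_i a_ia_i^\top$ with some $a_i\neq0$, so $\Lambda_\diamond^*(Y)\ne0$. The set $\{Y\succcurlyeq0\mid\|Y\|=1\}$ is compact, so there is $c>0$ with $\|\Lambda_\diamond^*(Y)\|\ge c\|Y\|$ for all $Y\succcurlyeq0$. Suppose that $Y_k\succcurlyeq0$ and $\Lambda_\diamond^*(Y_k)\to u$. Then the $Y_k$ are bounded, and a subsequence converges to some $Y\succcurlyeq0$ with $\Lambda_\diamond^*(Y)=u$. By Theorem 2, $u\in\Sigma_\diamond$. $\square$

## 4 Comparison with Other Proofs

All the proofs share Lemma 1 in some form, and all obtain the first inclusion in the same way. They differ in how they show that $\Lambda_\diamond^*(Y)$ is a sum of squares.

### 4.1 Duality

The proof in [9] uses the description of the dual cone, the bipolar theorem, and the inequality $\langle S,T\rangle\ge0$ for $S,T\succcurlyeq0$. That inequality is stated there without proof, and it is normally deduced from the factorization of Example 1. The proof also uses closedness, which fails in Example 2. None of these four facts is used in our proof of Theorem 2.

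### 4.2 The spectral theorem

The proof in [2, Proposition 1.2] factors $Y$ by the principal axes theorem. Written out, this requires the existence of a real eigenvalue, followed by an induction on orthogonal complements.

This is strictly more than the problem needs. Our proofs of Lemma 1 and Theorem 2 hold verbatim for $A=F^m$ and $B=F^n$ with their standard inner products, where $F$ is any ordered field whose positive elements are squares. The spectral theorem can fail over such a field. For example, the symmetric matrix

$$\begin{pmatrix}1&1&0\\1&0&1\\0&1&0\end{pmatrix}$$

has characteristic polynomial $t^3-t^2-2t+1$. This cubic is irreducible over $\mathbb{Q}$, so the matrix has no eigenvalue in the field of constructible real numbers.

### 4.3 Elimination and orthogonal bases

The remaining standard proofs are elementary and also work over such fields. Each has steps that ours omits.

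1. *Cholesky elimination* [3, Section 4.2]. One proves that a zero diagonal entry forces a zero row, proves that the Schur complement of a positive pivot is again semidefinite, and inducts on the size.

2. *Diagonalization by congruence* [7, Chapter XV]. One constructs a $Y$-orthogonal basis by induction, with a separate case for the zero form. One then rescales the vectors of nonzero length and passes to the dual basis to obtain the factors.

3. *Reduction to an inner product.* One proves, by the Cauchy–Schwarz inequality, that $z^\top Yz=0$ implies $Yz=0$. One then passes to $A/\operatorname{Ker}Y$, takes an orthonormal basis there, and pulls the coordinates back.

Our proof never needs the residual $z$ to vanish or to lie in the kernel. It needs only that the number $z^\top Yz$ is zero, and maximality gives this at once. Singular and nonsingular matrices are therefore treated alike, no smaller matrix is formed, and the factors $Yx_i$ require no change of basis.

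## 5 Conclusion

The semidefinite characterization of $\Sigma_\diamond$ follows from Lemma 1 and a single maximal choice, in which semidefiniteness is used once. Compared with the duality and spectral proofs, this removes substantial theorems from the prerequisites. Compared with the proofs of Section 4.3, the gain is modest. The maximal choice takes the place of their induction, and building $X$ one column at a time is the Gram–Schmidt process. What we claim is a more economical proof of the theorem, assembled from classical ideas.

## References

[1] M. D. Choi, T. Y. Lam, and B. Reznick, *Sums of squares of real polynomials*, Proc. Sympos. Pure Math. **58**, Part 2, American Mathematical Society, 1995, pp. 103–126.

[2] L. Chua, D. Plaumann, R. Sinn, and C. Vinzant, *Gram spectrahedra*, arXiv:1608.00234.

[3] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, 2013.

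[4] P. R. Halmos, *Finite-Dimensional Vector Spaces*, 2nd ed., Van Nostrand, 1958.

[5] Y. Jiang and B. Sturmfels, *Bad projections of the PSD cone*, arXiv:2006.09956.

[6] L. Kapelevich, C. Coey, and J. P. Vielma, *Sum of squares generalizations for conic sets*, arXiv:2103.11499.

[7] S. Lang, *Algebra*, revised 3rd ed., Springer, 2002.

[8] Yu. Nesterov, *Squared functional systems and optimization problems*, High Performance Optimization (H. Frenk, K. Roos, T. Terlaky, and S. Zhang, eds.), Kluwer, 2000, pp. 405–440.

[9] D. Papp and F. Alizadeh, *Semidefinite characterization of sum-of-squares cones in algebras*, RUTCOR Research Report RRR 14-2011, Rutgers University, 2011.

[10] D. Papp and F. Alizadeh, *Semidefinite characterization of sum-of-squares cones in algebras*, SIAM J. Optim. **23** (2013), 1398–1423.

[11] D. Papp, R. A. Collado, and F. Alizadeh, *Extension of the semidefinite characterization of sum of squares functional systems to algebraic structures*, RUTCOR Research Report RRR 27-2009, Rutgers University, 2009.

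[12] G. Pataki, *Characterizing bad semidefinite programs: normal forms and short proofs*, arXiv:1709.02423.

[13] V. Powers and T. Wörmann, *An algorithm for sums of squares of real polynomials*, J. Pure Appl. Algebra **127** (1998), 99–104.
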